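\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bb}{\bar b}
\newcommand{\bc}{\bar c}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\shrp}{shrp}

\title{H\"older isolated calmness and sharp minima\\ via an explicit perturbation}
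\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the characterizations of H\"older isolated calmness in linear semi-infinite optimization due to Kruger, L\'opez, Yang and Zhu. It rests on a one-line formula for a right-hand side that makes a prescribed point optimal. The formula also shows that their graphical derivative criterion is sufficient for every compact index set, finite or not.
\end{abstract}

\section{Introduction}

This paper revisits the work of Kruger, L\'opez, Yang and Zhu \cite{KLYZ21}. Its subject is their main result \cite[Theorem~4.2]{KLYZ21}, which characterizes H\"older isolated calmness of the solution mapping of a linear semi-infinite program through a level set mapping, the growth of a supremum function $f$, and three H\"older derivatives.

The proof in \cite{KLYZ21} imports three results. The first is \cite[Lemma~4.1]{KLYZ21}, stated there as an analogue of \cite[Proposition~4.5]{KLYZ19}. It extracts from a failure of calmness a sequence of perturbed problems with a common Karush--Kuhn--Tucker (KKT) index set. The second is a uniform bound on the multipliers of nearby problems \cite[Lemma~4.2]{KLYZ19}. The third is the theorem of Zheng and Ng on H\"older subregularity of subdifferentials \cite[Theorem~4.1]{ZN15}. We need none of them. Instead, we fix one set of multipliers of the unperturbed problem and check that \emph{every} point $x$ is optimal for the right-hand side
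\[
t\mapsto\max\{\ang{a_t,x},\ \bb_t-Kf(x)\},
\]
where $K$ depends only on these multipliers. The only results quoted without proof are two textbook optimality conditions: the one for a convex function on a ball, and the KKT theorem.

Section~\ref{S2} collects the definitions. In Section~\ref{S3}, we relate the moduli of sharpness and calmness to H\"older derivatives. This includes a direct proof of the subdifferential criterion \cite[Theorem~3.16]{KLYZ21}, with the best constant in its lower estimate. Section~\ref{S4} contains the perturbation formula, which is the principal simplification, and the proof of the main theorem.

We keep the notation of \cite{KLYZ21}. The letters $X$ and $Y$ stand for normed spaces, $X^*$ is the dual of $X$, and products carry the maximum norm. We write $\gph$ for the graph of a set-valued mapping, $\partial$ for the convex subdifferential, and $\alpha_+:=\max\{\alpha,0\}$. In $[0,+\infty]$ we agree that $\sup\emptyset=0$, $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/{+\infty}=0$. The order $q$ is an arbitrary positive number.

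\section{H\"older derivatives and moduli}\label{S2}

In this section, we recall from \cite{KLYZ21} the notions that enter the main theorem; see \cite{DR14} for the case $q=1$.

Let $F:X\rightrightarrows Y$ and $(\bx,\by)\in\gph F$. The \emph{$q$-order graphical derivative} $D_qF(\bx,\by)$ assigns to $u\in X$ all $v\in Y$ for which there are $(u_k,v_k)\to(u,v)$ and $r_k\downarrow0$ with $\by+r_k^qv_k\in F(\bx+r_ku_k)$. For $H:X\rightrightarrows Y$ and $G:X\rightrightarrows X^*$, put
\[
\|H\|_q^+:=\sup_{(u,v)\in\gph H\setminus\{(0,0)\}}\frac{\|v\|}{\|u\|^q},
\qquad
\|G\|_q^*:=\inf_{(u,u^*)\in\gph G,\ u\ne0}\frac{\ang{u^*,u}_+}{\|u\|^{q+1}}.
\]
The mapping $G$ is \emph{$q$-order positively definite} if $\|G\|_q^*>0$. For $f:X\to\R\cup\{+\infty\}$ and $\bx\in\dom f$, put
\[
f_q'(\bx;u):=\liminf_{w\to u,\ r\downarrow0}\frac{f(\bx+rw)-f(\bx)}{r^q},
\qquad
\|f_q'(\bx;\cdot)\|_q:=\inf_{\|u\|=1}\big(f_q'(\bx;u)\big)_+.
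\]

\begin{definition}
Let $\tau>0$.
\begin{enumerate}
\item
A point $\bx\in\dom f$ is a \emph{$q$-order sharp minimizer} of $f$ with modulus $\tau$ if $\tau\|x-\bx\|^q\le f(x)-f(\bx)$ for all $x$ near $\bx$.
\item
A mapping $S:Y\rightrightarrows X$ is \emph{$q$-order isolatedly calm} at $(\by,\bx)\in\gph S$ with modulus $\tau$ if $\tau\|x-\bx\|^q\le\|y-\by\|$ for all $(y,x)\in\gph S$ near $(\by,\bx)$.
\end{enumerate}
The suprema of such $\tau$ are written $\shrp_qf(\bx)$ and $\clm_qS(\by,\bx)$, respectively.
\end{definition}

For $S$ as in (ii) and $H:=D_{1/q}S(\by,\bx)$, a change of step size shows that $u\in H(v)$ exactly when
\begin{equation}\label{der}
\bx+r_ku_k\in S(\by+r_k^qv_k)\quad\text{for some }(u_k,v_k)\to(u,v)\text{ and }r_k\downarrow0.
\end{equation}
The definition of $\|H\|^+_{1/q}$ can be rewritten as
\begin{equation}\label{norm}
\big(\|H\|_{1/q}^+\big)^{-q}=\inf\big\{\|v\|/\|u\|^q \;\big|\; u\in H(v),\ u\ne0\big\}.
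\end{equation}

\section{Derivative criteria for isolated calmness and sharp minimum}\label{S3}

In this section, the two moduli are compared with the derivatives. Suppose that $\dim X<\infty$, $x_k\to\bx$ and $x_k\ne\bx$. To \emph{normalize} this sequence means to write $x_k=\bx+r_ku_k$ with $r_k:=\|x_k-\bx\|$, and to pass to a subsequence along which $r_k\downarrow0$ and $u_k$ converges to a unit vector $u$.

The first proposition only unwinds the definitions. We reproduce the usual argument for completeness; cf.\ \cite[Corollary~3.8 and Proposition~3.14]{KLYZ21}, and also \cite{Stu86} and \cite[Section~4E]{DR14}.

\begin{proposition}\label{P}
Let $\dim X<\infty$, $f:X\to\R\cup\{+\infty\}$ and $S:Y\rightrightarrows X$.
\begin{enumerate}
\item
If $\bx\in\dom f$, then $\shrp_qf(\bx)=\|f_q'(\bx;\cdot)\|_q$.
\item
If $(\by,\bx)\in\gph S$, then $\clm_qS(\by,\bx)\le\big(\|D_{1/q}S(\by,\bx)\|_{1/q}^+\big)^{-q}$, with equality when $\dim Y<\infty$.
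\end{enumerate}
\end{proposition}

\begin{proof}
(i) Every sharpness modulus $\tau$ satisfies $f_q'(\bx;u)\ge\tau\|u\|^q$ for all $u$. Conversely, if $\tau>\shrp_qf(\bx)$, there are $x_k\to\bx$ with $f(x_k)-f(\bx)<\tau\|x_k-\bx\|^q$. Normalizing gives a unit vector $u$ with $f_q'(\bx;u)\le\tau$.

(ii) If $\tau$ is a calmness modulus and \eqref{der} holds, then $\tau\|u_k\|^q\le\|v_k\|$ for large $k$. Hence $\tau\|u\|^q\le\|v\|$, and \eqref{norm} gives the inequality. Conversely, if $\tau>\clm_qS(\by,\bx)$, there are $(y_k,x_k)\to(\by,\bx)$ in $\gph S$ with $\|y_k-\by\|<\tau\|x_k-\bx\|^q$. Normalize $(x_k)$. When $\dim Y<\infty$, the vectors $(y_k-\by)/r_k^q$ have a cluster point $v$ with $\|v\|\le\tau$, so the infimum in \eqref{norm} is at most $\tau$.
\end{proof}

The next statement contains \cite[Theorem~3.16]{KLYZ21}, which was motivated by \cite{AG14} and has the larger constant $(q+1)^{q+1}/q^q$ in place of $q+1$. The first inequality is proved as in \cite{KLYZ21}. For the second, a minimization over a ball replaces the passage through subregularity. For $q=1$ and the Euclidean norm, both estimates were obtained in \cite[Theorem~3.11]{CHNT19}.

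\begin{theorem}\label{T3}
Let $f:X\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, and let $\bx\in\dom f$ minimize $f$. Then
\[
\shrp_{q+1}f(\bx)\le\|D_q\partial f(\bx,0)\|_q^*.
\]
If $\dim X<\infty$, then also $\|D_q\partial f(\bx,0)\|_q^*\le(q+1)\shrp_{q+1}f(\bx)$.
\end{theorem}

\begin{proof}
We may take $\bx=0$ and $f(0)=0$. Then
\begin{equation}\label{sub}
0\le f(x)\le\ang{x^*,x}\quad\text{whenever }x^*\in\partial f(x).
\end{equation}
Let $\rho$ be a sharpness modulus of order $q+1$, and let $r_k^qu_k^*\in\partial f(r_ku_k)$ with $(u_k,u_k^*)\to(u,u^*)$ and $r_k\downarrow0$. By \eqref{sub}, $\rho\|u_k\|^{q+1}\le\ang{u_k^*,u_k}$ for large $k$. Passing to the limit proves the first inequality.

Now let $\dim X<\infty$, $\rho>\shrp_{q+1}f(0)$ and $\lambda:=(q+1)\rho$. Let $x_k$ minimize $f-\rho\|\cdot\|^{q+1}$ over the ball $B_k:=\{x\mid\|x\|\le1/k\}$. The minimum is negative, so $r_k:=\|x_k\|>0$. The convex function $\rho\|\cdot\|^{q+1}$ has a subgradient $y_k^*$ at $x_k$ with $\|y_k^*\|=\lambda r_k^q$, and
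\[
f(x)-f(x_k)\ge\rho\|x\|^{q+1}-\rho\|x_k\|^{q+1}\ge\ang{y_k^*,x-x_k}\quad\text{for all }x\in B_k.
\]
Thus $x_k$ minimizes the convex function $f-y_k^*$ over $B_k$. As the interior of $B_k$ meets $\dom f$, the optimality condition \cite[Theorem~27.4]{Roc70} gives $y_k^*=x_k^*+n_k^*$, where $x_k^*\in\partial f(x_k)$ and $n_k^*$ attains its maximum over $B_k$ at $x_k$. In particular, $\ang{n_k^*,x_k}\ge\|n_k^*\|r_k$, and \eqref{sub} yields
\[
0\le\ang{x_k^*,x_k}\le(\lambda r_k^q-\|n_k^*\|)\,r_k.
\]
Hence $\|x_k^*\|\le2\lambda r_k^q$ and $\ang{x_k^*,x_k}\le\lambda r_k^{q+1}$. Normalize $(x_k)$, and take a cluster point $u^*$ of $x_k^*/r_k^q$. Then $u^*\in D_q\partial f(0,0)(u)$, $\|u\|=1$ and $\ang{u^*,u}\le(q+1)\rho$. This proves the second inequality.
\end{proof}

The constant $q+1$ is attained by $f(x)=|x|^{q+1}$ on $\R$ at $\bx=0$.

\section{$q$-order isolated calmness of linear semi-infinite programs}\label{S4}

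In this section, we prove the main theorem. Let $T$ be a nonempty compact Hausdorff space, and let $t\mapsto a_t\in\R^n$ be continuous. With each $(c,b)\in\R^n\times C(T,\R)$ we associate the problem
\[
P(c,b):\qquad\text{minimize }\ \ang{c,x}\quad\text{subject to }\ \ang{a_t,x}\le b_t,\ \ t\in T.
\]
Here $\R^n$ has the Euclidean norm and $C(T,\R)$ the maximum norm $\|\cdot\|_\infty$. Denote the feasible set by $\cF(b)$ and the solution set by $\cS(c,b)$. Fix $(\bc,\bb)$ and $\bx\in\cS(\bc,\bb)$, and put
\begin{gather*}
\bar\alpha:=\ang{\bc,\bx},\qquad
\cS_{\bc}(b):=\cS(\bc,b),\qquad
\cL(\alpha,b):=\{x\in\cF(b)\mid\ang{\bc,x}\le\alpha\},\\
g_t(x):=\ang{a_t,x}-\bb_t,\qquad
f(x):=\max\Big\{\ang{\bc,x-\bx},\ \max_{t\in T}g_t(x)\Big\}.
\end{gather*}
The function $f$ is convex and continuous, and $f(\bx)=0$. It is nonnegative, because a point with $f(x)<0$ would be feasible and better than $\bx$.

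The \emph{Slater condition} for $P(\bc,\bb)$ asks for a point $\hat x$ with $g_t(\hat x)<0$ for all $t\in T$. Under this condition, the KKT theorem (see \cite{GL98} or \cite[Proposition~1]{CKLPT14}) provides a finite, possibly empty, set $D\subset T$ and numbers $\gamma_t>0$, $t\in D$, such that
\begin{equation}\label{kkt}
\bc+\sum_{t\in D}\gamma_ta_t=0\qquad\text{and}\qquad g_t(\bx)=0\ \text{ for all }t\in D.
\end{equation}

The next two lemmas show that, for $x$ near $\bx$, the least size of a perturbation making $x$ optimal is $f(x)$, up to constant factors.

\begin{lemma}\label{L1}
Let $P(\bc,\bb)$ satisfy the Slater condition. There is a $K\ge1$ such that, for every $x\in\R^n$, the continuous function
\begin{equation}\label{bx}
b^x_t:=\max\{\ang{a_t,x},\ \bb_t-Kf(x)\},\qquad t\in T,
\end{equation}
satisfies $x\in\cS_{\bc}(b^x)$ and $\|b^x-\bb\|_\infty\le Kf(x)$.
\end{lemma}

\begin{proof}
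Choose $K\ge1$ with $K\gamma_s\ge1+\sum_{t\in D}\gamma_t$ for all $s\in D$. The norm estimate holds because $b_t^x-\bb_t=\max\{g_t(x),-Kf(x)\}$ lies between $-Kf(x)$ and $f(x)$. Clearly $x\in\cF(b^x)$. For $s\in D$, conditions \eqref{kkt} give
\begin{equation}\label{slack}
-\gamma_sg_s(x)=\ang{\bc,x-\bx}+\sum_{t\in D\setminus\{s\}}\gamma_tg_t(x)\le K\gamma_sf(x),
\end{equation}
that is, $b_s^x=\ang{a_s,x}$. Therefore every $y\in\cF(b^x)$ satisfies
\[
\ang{\bc,y-x}=\sum_{t\in D}\gamma_t\big(b_t^x-\ang{a_t,y}\big)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{L2}
Let $P(\bc,\bb)$ satisfy the Slater condition. There is an $M>0$ such that $f(x)\le M\|(c,b)-(\bc,\bb)\|$ for all $((c,b),x)\in\gph\cS$ near $((\bc,\bb),\bx)$.
\end{lemma}

\begin{proof}
Put $\sigma:=-\max_{t\in T}g_t(\hat x)>0$ and $d:=(\hat x-\bx)/\sigma$. Let $x\in\cS(c,b)$, $\|x-\bx\|\le1$ and $\varepsilon:=\|(c,b)-(\bc,\bb)\|\le\sigma$. For all $t\in T$,
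\[
g_t(\bx+\varepsilon d)=(1-\varepsilon/\sigma)g_t(\bx)+(\varepsilon/\sigma)g_t(\hat x)\le-\varepsilon.
\]
So $\bx+\varepsilon d\in\cF(b)$, and the optimality of $x$ gives
\[
\ang{\bc,x-\bx}\le\varepsilon+\ang{c,x-\bx}\le\varepsilon+\varepsilon\ang{c,d}\le M\varepsilon,
\]
where $M:=1+(\|\bc\|+\sigma)\|d\|$. Finally, $g_t(x)\le b_t-\bb_t\le\varepsilon$ for all $t\in T$.
\end{proof}

We can now prove \cite[Theorem~4.2]{KLYZ21}. The statement below is slightly stronger: in \cite{KLYZ21}, assertion (vi) is shown to imply the others only for finite $T$.

\begin{theorem}\label{T4}
Let $P(\bc,\bb)$ satisfy the Slater condition. The following assertions are equivalent:
\begin{enumerate}
\item $\cS$ is $q$-order isolatedly calm at $((\bc,\bb),\bx)$;
\item $\cS_{\bc}$ is $q$-order isolatedly calm at $(\bb,\bx)$;
\item $\cL$ is $q$-order isolatedly calm at $((\bar\alpha,\bb),\bx)$;
\item $f$ has a $q$-order sharp minimizer at $\bx$;
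\item $\|f_q'(\bx;\cdot)\|_q>0$;
\item $\|D_{1/q}\cS_{\bc}(\bb,\bx)\|_{1/q}^+<+\infty$.
\end{enumerate}
For $q>1$, they are also equivalent to
\begin{enumerate}\setcounter{enumi}{6}
\item $D_{q-1}\partial f(\bx,0)$ is $(q-1)$-order positively definite.
\end{enumerate}
For finite $T$, one has in addition
\begin{equation}\label{mod}
\clm_q\cS_{\bc}(\bb,\bx)=\big(\|D_{1/q}\cS_{\bc}(\bb,\bx)\|_{1/q}^+\big)^{-q}.
\end{equation}
\end{theorem}

\begin{proof}
(iv) $\Rightarrow$ (i). By Lemma~\ref{L2}, a sharpness modulus $\tau$ gives the calmness modulus $\tau/M$.

(i) $\Rightarrow$ (ii). Take $c=\bc$.

(ii) $\Rightarrow$ (vi). Apply the inequality in Proposition~\ref{P}(ii).

(vi) $\Rightarrow$ (iv). If (iv) fails, there are $x_k\to\bx$ with $f(x_k)<\|x_k-\bx\|^q/k$. Normalize this sequence and put $v_k:=(b^{x_k}-\bb)/r_k^q$. By Lemma~\ref{L1},
\[
\bx+r_ku_k\in\cS_{\bc}(\bb+r_k^qv_k)\qquad\text{and}\qquad\|v_k\|_\infty\le K/k\to0.
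\]
By \eqref{der}, the unit vector $u$ belongs to $D_{1/q}\cS_{\bc}(\bb,\bx)(0)$, so (vi) fails.

(iii) $\Leftrightarrow$ (iv). If $x\in\cL(\alpha,b)$, then $f(x)\le\|(\alpha,b)-(\bar\alpha,\bb)\|$, so (iv) implies (iii). Conversely, every $x$ belongs to $\cL(\bar\alpha+f(x),\bb+f(x))$. This parameter lies at distance $f(x)$ from $(\bar\alpha,\bb)$, and $f(x)\to0$ as $x\to\bx$. So (iii) implies (iv).

Finally, (iv) $\Leftrightarrow$ (v) is Proposition~\ref{P}(i), and (iv) $\Leftrightarrow$ (vii) is Theorem~\ref{T3} with $q-1$ in place of $q$. For finite $T$ we have $\dim C(T,\R)<\infty$, and \eqref{mod} is the equality in Proposition~\ref{P}(ii).
\end{proof}

\begin{remark}
\begin{enumerate}
\item
The closest predecessor of Lemma~\ref{L1} is the proof of \cite[Theorem~6]{CKLPT14}, which already makes a point optimal by keeping a nominal KKT index set active. That theorem assumes a unique solution. Its perturbation is built with Urysohn's lemma and is measured by a different supremum function, which includes the terms $|g_t(x)|$, $t\in D$. Here the maximum \eqref{bx} replaces that construction, and \eqref{slack}, a quantitative form of complementary slackness, bounds the extra terms by a multiple of $f$ itself.
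\item
The comparison with a nearby feasible point in Lemma~\ref{L2} is a classical device of parametric optimization; see Klatte \cite{Kla94} and Klatte and Kummer \cite{KK15,KK21}. The relevance of such results is noted in \cite[Remark~4.3]{KLYZ21}. The argument for (iii) $\Leftrightarrow$ (iv) is also standard; cf.\ \cite[Theorem~4]{CKLPT14}.
\item
Neither lemma requires $\bx$ to be the only solution. Hence (i)--(iv) remain equivalent when $\|x-\bx\|$ is replaced in the definitions by the distance $\delta(x)$ from $x$ to $\cS(\bc,\bb)$. Indeed, the proofs of (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) and (iii) $\Leftrightarrow$ (iv) are unchanged. Moreover, $b^x\to\bb$ as $x\to\bx$, so (ii) gives $\tau\delta(x)^q\le\|b^x-\bb\|_\infty\le Kf(x)$ near $\bx$. For $q=1$, this recovers the theorem of C\'anovas, Hantoute, Parra and Toledo \cite[Theorem~1]{CHPT14} without the subdifferential criterion for error bounds used in its proof.
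\end{enumerate}
\end{remark}

Finiteness of $T$ is still needed for \eqref{mod}. We show this with the problem from \cite[Example~4.7]{KLYZ21}.

\begin{example}
Let $q=2$, $T=[0,2\pi]$, $a_t=(\cos t,\sin t)$, $\bb\equiv1$, $\bc=(1,0)$ and $\bx=(-1,0)$. The origin is a Slater point. Since $f(\bx+(0,r))=\sqrt{1+r^2}-1\le r^2/2$, Lemma~\ref{L1} gives $\clm_2\cS_{\bc}(\bb,\bx)\le K/2<+\infty$.

Now let $x_k=(\xi_k,\zeta_k)=\bx+r_ku_k\in\cS_{\bc}(\bb+r_k^2v_k)$, where $(u_k,v_k)\to(u,v)$ and $r_k\downarrow0$. Fix $\eta>0$ and put $m_k^\pm:=1+r_k^2(v(\pi)\pm\eta)$. For large $k$, the function $\bb+r_k^2v_k$ takes values in $[m_k^-,m_k^+]$ on a fixed neighbourhood of $\pi$. Outside this neighbourhood, the constraints are uniformly slack near $\bx$. Hence $(-m_k^-,0)$ is feasible for large $k$. The optimality of $x_k$ and the constraint indexed by its polar angle, which tends to $\pi$, yield
\[
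m_k^-\le-\xi_k\le\|x_k\|\le m_k^+.
\]
Thus $\xi_k+1=O(r_k^2)$ and $\zeta_k^2\le(m_k^+)^2-(m_k^-)^2=4\eta r_k^2(1+o(1))$, so that $\|u\|^2\le4\eta$. As $\eta$ is arbitrary, $u=0$. By \eqref{norm}, the right-hand side of \eqref{mod} is $+\infty$, and the equality fails.
\end{example}

\end{document}
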